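# How many least-squares steps does weighted null space fitting need? A sharp trade-off between steps and samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted null space fitting (WNSF) replaces non-convex likelihood maximization by a few least-squares steps. For a fixed system, two steps for the poles are asymptotically efficient. We determine how many steps are needed at a finite sample size, for single-output systems in open or closed loop. The answer depends on the dynamic range $\chi$ of the predictor's characteristic polynomial on the unit circle. Up to polynomial factors, $\chi^{2/k}$ samples are necessary and sufficient for $k$ steps of an iterated null space fit. Two further steps attain the Cramér–Rao bound with an explicit remainder. On certain well-conditioned systems of order $n$, which a singular value decomposition identifies from polynomially many samples, the published two-step method needs exponentially many. With a polynomial sample size, $\Theta(n/\log n)$ steps are necessary and sufficient on these systems. The upper bound follows from a deterministic theorem: the Steiglitz–McBride iteration converges from every stable starting point, under arbitrary noise or undermodeling, whenever the Hankel singular values have a sufficient gap.

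## 1 Introduction

The prediction error method (PEM) is statistically efficient, but requires non-convex optimization. Subspace identification methods (SIMs) avoid this through a singular value decomposition (SVD), usually at some cost in accuracy. He, Qin and Hjalmarsson [1] propose a third route to state-space models, using least-squares only. They estimate a high-order ARX (HOARX) model, fit the null space of its Hankel matrix, and repeat the fit once with a weighting built from the first fit. For single-output systems, the estimated poles are asymptotically efficient.

The aim of this approach is to combine the accuracy of PEM with the reliability of SIMs in a small, fixed number of steps. An asymptotic theorem cannot tell whether this aim is met, since it hides how the required sample size grows with the system order. Two remarks in [1] touch on the issue: polynomial coefficients are hard to estimate at high order, and further re-weighting may help in finite samples. We show that both are consequences of one law. Each least-squares step changes the dynamic range of the estimated polynomial by at most a factor of about $\sqrt N$, where $N$ is the sample size, and a suitable step gains about that much.

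### 1.1 Related Work

Re-weighted least-squares for rational models goes back to Sanathanan and Koerner [4] and Steiglitz and McBride [5]. It includes iterative quadratic maximum likelihood [6] and vector fitting [7]. WNSF was introduced in [2] and extended to state-space models in [1]. A comparison with SVD-based realization is given in [3]. The efficiency results in these works on WNSF are asymptotic.

Stoica and Söderström [8] analyzed the Steiglitz–McBride iteration in the large-sample limit. For white output noise they proved local convergence and gave sufficient conditions for global convergence. Mullis and Roberts [9] proved that the equation-error fit to an impulse response is stable and matches second-order information. Regalia and Mboup [10] bounded the error at *fixed points* of the iteration by a Hankel singular value. Our Lemma 2 is a form of the Mullis–Roberts argument, and at a fixed point it gives the bound of [10]. The new step is to combine it with a change of weighting, so that the whole trajectory is controlled from both sides.

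Vector fitting need not converge in general [11], and it is observed to slow down as the noise grows [12]. Finite-sample bounds are available for SVD-based methods [13, 14]. We know of no earlier result giving the number of re-weighting steps required as a function of the sample size.

### 1.2 Contributions

1. We determine the sample complexity of $k$-step null space fitting, for each system and each $k$, up to a polynomial factor that does not depend on $k$ (Theorem 5.1).
2. We give a least-squares algorithm that attains the Cramér–Rao lower bound (CRLB) from a polynomial sample size on, with an explicit remainder (Theorem 5.2).
3. We prove a lower bound for the method of [1] and its iterations (Theorem 5.3). It separates that method exponentially from SVD-based realization (Corollary 2).
4. We prove global convergence of the Steiglitz–McBride iteration under a gap condition that can be checked on the data (Theorem 4.1 and Corollary 1).

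### 1.3 Structure

Section 2 states the assumptions and Section 3 the algorithms. Sections 4 and 5 contain the deterministic and statistical results. Section 6 gives examples, Section 7 relates the results to other methods, and Section 8 concludes. The proofs are in the Appendix.

### 1.4 Notations

(1) The variable $z$ is the unit delay, and all coefficients are real. For a power series, $\|f\|$ is the $H^2$ norm, $\|f\|_\infty$ is the supremum on the unit circle, and $[f]_h$ is the truncation to degree $h$. For operators, $\|\cdot\|$ is the spectral norm. For a row vector $x$, $\|x\|_W^2=xWx^\top$.

(2) $\Pi_n$ is the space of polynomials of degree at most $n$, and $a^\sharp(z)=z^na(1/z)$. A *denominator* is an $a\in\Pi_n$ with $a(0)=1$. It is *stable* if it has no zero in $|z|\le1$. A *numerator* is a row of $m$ polynomials in $\Pi_n$ that vanish at $0$.

(3) For a row-valued series $g=\sum_{i\ge1}g_iz^i$, the Hankel operator on scalar $f\in H^2$ is
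$$(H_gf)_j=\sum_{i\ge0}g_{i+j+1}f_i,\qquad j\ge0.$$

(4) For a scalar function $F$ and a stable denominator $\alpha$,
$$\chi(F)=\|F\|\,\|1/F\|,\qquad \beta(\alpha)=\max_{0\neq p\in\Pi_n}\frac{\|p/\alpha\|_\infty}{\|p/\alpha\|}.$$

## 2 Preliminaries

Consider a single-output system in predictor form,
$$x_{t+1}=A_Kx_t+B_K\zeta_t,\qquad y_t=Cx_t+e_t,$$
where $\zeta_t=(u_t^\top,y_t)^\top\in\mathbb R^m$ and $x_t\in\mathbb R^n$. Then $y_t=g(z)\zeta_t+e_t$, with
$$g=\sum_{i\ge1}CA_K^{i-1}B_Kz^i=\frac{b_\circ}{a_\circ},\qquad a_\circ(z)=\det(I-zA_K).$$
The coefficients of $a_\circ$ and $b_\circ$ are the free entries of the observer canonical form.

**Assumption 2.1 (System).** The polynomial $a_\circ$ is stable and $H_g$ has rank $n$. Its smallest nonzero singular value is denoted by $\sigma_n$.

**Assumption 2.2 (Data).** The process $\zeta_t$ is stationary, zero-mean and Gaussian, with spectral density $\gamma^{-1}I\preceq\Phi\preceq\gamma I$. The innovation $e_t$ has unit variance and is independent of $\{\zeta_s:s<t\}$.

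Feedback is allowed. The next assumption concerns the HOARX order $h$ and the denominator $a_0$ from which the iteration starts.

**Assumption 2.3 (Order and start).** The order $h$ is even, $h\ge2n+2$, and $\sum_{i>h/2}\|g_i\|\le1/N$. The stable denominator $a_0$ does not depend on the data, and every $f\in\Pi_n/a_0$ satisfies $\sum_{i\ge h/2}|f_i|\le\|f\|/4$.

The usual start $a_0=1$ always qualifies.

We call a denominator $a$ **adequate** if there is a numerator $b$ such that $b/a\in H^\infty$ and
$$\|H_{b/a}-H_g\|\le\sigma_n/3 .$$
If the estimated denominator is not adequate, no subsequent estimate of $B_K$ can repair the model.

## 3 Multi-Step Least-Squares

Let $Z_t=(\zeta_{t-1}^\top,\dots,\zeta_{t-h}^\top)^\top$. The HOARX estimate is
$$\hat g=\Big(\frac1N\sum_{t=1}^Ny_tZ_t^\top\Big)R^{-1},\qquad R=\frac1N\sum_{t=1}^NZ_tZ_t^\top .$$
We regard $\hat g$ also as a polynomial of degree $h$, and write $\tilde g=\hat g-g$.

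### 3.1 Windowed Steps

Given a denominator $\alpha$ and a matrix $W\succ0$, a *windowed step* solves
$$\min_{a,b}\ \big\|[(a\hat g-b)/\alpha]_h\big\|_W \tag{1}$$
over denominators $a$ and numerators $b$. The division is that of formal power series.

To compare with [1], let $\mathcal K(\alpha)$ map a sequence $\epsilon$ of length $h$ to the coefficients $n+1,\dots,h$ of $\alpha\epsilon$. Minimizing (1) over $b$ means minimizing $\|\epsilon\|_W$ subject to $\epsilon\mathcal K(\alpha)=\hat g\mathcal K(a)$. This is the null space fit with weighting $(\mathcal K(\alpha)^\top W^{-1}\mathcal K(\alpha))^{-1}$. Hence the final denominator of [1] results from two windowed steps. The first has $\alpha=1$ and $W=I$. The second has $W=R$ and takes $\alpha$ from the first.

### 3.2 Iterated Null Space Fitting

For a stable denominator $\alpha$ and $a\in\Pi_n$, define
$$V(a;\alpha)=\|H_{\hat g}(a^\sharp/\alpha)\|=\min_b\|(a\hat g-b)/\alpha\| . \tag{2}$$
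The second equality is proved in Lemma 1. The iteration we study is
$$a_{k+1}=\arg\min_{a\in\Pi_n,\ a(0)=1}V(a;a_k). \tag{3}$$
This is the Steiglitz–McBride iteration for the impulse response $\hat g$. It differs from (1) in that the weighting is the identity and $\hat g$ is padded with zeros. Only the first $h$ coefficients of $a^\sharp/\alpha$ enter (2), so each step is a finite least-squares problem with $n$ unknowns.

**Algorithm 1.**

- **Step 1 (HOARX modeling).** Compute $\hat g$ and $R$.
- **Step 2 (Null space iteration).** Compute $a_1,\dots,a_{k+1}$ by (3).
- **Step 3 (Optimal weighting).** Solve (1) with $\alpha=a_{k+1}$ and $W=R$. Return $\check g=b/a$ in observer canonical form.

## 4 Convergence Properties

In this section $\hat g\in H^\infty$ is arbitrary, with $\hat g(0)=0$. No statistical assumption is made.

**Theorem 4.1 (Global convergence).** *Let $g$ satisfy Assumption 2.1, and let $\operatorname{rank}H_{\hat g}>n$. Put*
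$$\mu=\|H_{\hat g}-H_g\|/\sigma_n,\qquad \beta=\beta(a_\circ),\qquad \eta=3\beta^2\mu,$$
*and suppose that $\beta^2\mu\le1/40$. For every stable $a_0$, the iterates (3) are well defined and stable, and*
$$\|a_k/a_\circ-1\|_\infty\le\beta\,\eta^k\,\chi(a_\circ/a_0)+\eta . \tag{4}$$
*They converge geometrically to a limit that does not depend on $a_0$.*

*Proof.* See Appendix A.

The reference system can be removed from the hypothesis.

**Corollary 1.** *Let $\hat g$ be a polynomial of degree at most $h$ whose Hankel singular values satisfy*
$$0<\hat\sigma_{n+1}\le\hat\sigma_n/(250h).$$
*Then (3) has exactly one stable fixed point and converges to it from every stable start.*

*Proof.* See Appendix A.

The next result shows that the speed in (4) is essentially the best possible.

**Theorem 4.2 (Speed limit).**

*(a) Let $a_0$ be stable, and suppose that $\|H_{\hat g}f\|\ge s\|f\|$ for all $f\in\Pi_n/a_0$, with $s>0$. Then the iterates (3) satisfy*
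$$\chi(a_k/a_0)\le\big(\beta(a_0)\|H_{\hat g}\|/s\big)^k .$$

*(b) Let $\hat g$ have degree $h\ge2n+1$. Let $s>0$ be the smallest singular value of the leading $(n+1)\times(n+1)$ Hankel matrix of its first entry. Then every windowed step satisfies*
$$\|a\|\le\sqrt{(n+1)\operatorname{cond}W}\;\frac{\|\hat g\|}{s}\,\|\alpha\| .$$

*Proof.* See Appendix A.

For a HOARX estimate, both $\|H_{\tilde g}\|$ and $s$ turn out to be of order $N^{-1/2}$. This is why the two theorems match.

## 5 Finite Sample Properties

Throughout this section, Assumptions 2.1–2.3 hold, $0<\delta<1$, and
$$P=\big(c\,h\,m\,\gamma\,(1+1/\sigma_n)/\delta\big)^c, \tag{5}$$
where $c$ is a sufficiently large universal constant. We assume $N\ge P$ and write $\chi=\chi(a_\circ/a_0)$. Each theorem holds with probability at least $1-\delta$, simultaneously for all $k\ge1$.

**Theorem 5.1 (Steps versus samples).** *For the iteration (3):*

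*(a) If $N\le\chi^{2/k}/P$, then $a_k$ is not adequate.*

*(b) If $N\ge P\chi^{2/k}$, then $a_k$ is adequate.*

*Proof.* See Appendix C.

Thus, for $N>P$, the required number of steps lies between $2\log\chi/\log(NP)$ and $\lceil2\log\chi/\log(N/P)\rceil$, with a minimum of one. If $a_0=1$ and the spectral radius of $A_K$ is at most $\rho$, then $\chi\le((1+\rho)/(1-\rho))^n$. Additional steps do no harm, so this bound can be used to choose $k$.

To state efficiency, let
$$\mathcal T=\{(b-pg)/a_\circ:\ b\text{ a numerator},\ p\in\Pi_n,\ p(0)=0\}$$
be the tangent space of the model set at $g$. The Fisher information per sample is the inner product
$$\langle J,J'\rangle_\Phi=\mathbb E\big[(J(z)\zeta_t)(J'(z)\zeta_t)\big].$$
Define $\xi_N\in\mathcal T$ by
$$\langle\xi_N,J\rangle_\Phi=\frac1N\sum_{t=1}^Ne_t\,J(z)\zeta_t\qquad\text{for all }J\in\mathcal T .$$
This is the first-order error of PEM. In an orthonormal basis for $\langle\cdot,\cdot\rangle_\Phi$, it has mean zero and covariance exactly $I/N$, which is the CRLB.

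**Theorem 5.2 (Efficiency).** *If $N\ge P\chi^{2/k}$, the predictor $\check g$ returned by Algorithm 1 is stable and*
$$\|\check g-g-\xi_N\|\le P/N .$$

*Proof.* See Appendix C.

The last theorem covers the method of [1] and any number of further re-weightings.

**Theorem 5.3 (Windowed steps).** *Start from $\alpha=1$ and perform $k$ windowed steps, each using the preceding denominator. The weightings may depend on the data and have condition number at most $4\gamma^2$. The matrix $R$ is one such weighting. If $N\le\|a_\circ\|^{2/k}/P$, the resulting denominator is not adequate.*

*Proof.* See Appendix C.

## 6 Examples

Let $a_\circ$ have no zero in $|z|<2$. Put $\Theta=a_\circ^\sharp/a_\circ$ and $r=(\Theta-\Theta(0))/4$, and consider
$$y_t=r(z)u_t+r(z)y_t+e_t, \tag{6}$$
where $u$ and $e$ are independent standard Gaussian white noises.

These systems are well conditioned at every order. Since $\Theta$ is inner, all $n$ Hankel singular values of $g=[r\ \ r]$ equal $\sqrt2/4$. Since $\|r\|_\infty\le1/2$, the system is stable and Assumption 2.2 holds with $\gamma=6$. On $|z|=3/2$ we have $|\Theta|\le4^n$, so Cauchy's estimate allows $h$ of order $n+\log N$. With this choice, $P$ is polynomial in $n$, $\log N$ and $1/\delta$.

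For $a_\circ=(1-z/2)^n$, we have $\|a_\circ\|_\infty=(3/2)^n$ and $\|1/a_\circ\|_\infty=2^n$. By Lemma 3(b), the $H^2$ norms differ from these by polynomial factors. Theorems 5.1–5.3 therefore give the following, after enlarging $c$.

**Corollary 2.** *Consider (6) with $a_\circ=(1-z/2)^n$ and $a_0=1$. With probability at least $1-\delta$:*

1. *For $P\le N\le(3/2)^n/P$, the model produced by the method of [1] is unstable, or its Hankel-norm error exceeds $\|H_g\|/3$.*
2. *The sample size at which $k$ steps of (3) succeed is $9^{n/k}$, up to the factor $P$.*
3. *For $N$ a sufficiently large fixed power of $n/\delta$, $\Omega(n/\log N)$ steps of either kind are necessary. Algorithm 1 attains the bound of Theorem 5.2 with $O(n/\log N)$ steps.*

In contrast, the optimal Hankel-norm approximation of the same $\hat g$, computed by an SVD [15], has error at most $2\|H_{\tilde g}\|\le\sqrt{P/N}$.

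One might try to replace sequential steps by many runs from different starting points. Polynomially many runs help very little.

**Corollary 3.** *Fix an integer $d\ge1$ and a list of $M$ starts satisfying Assumption 2.3. Evaluate $P$ at $\delta/M$, and let $N\ge P$. There is a constant $c_d>0$, depending only on $d$, with the following property. If*
$$k\log(PN)<c_d\,n\,M^{-1/d},$$
*then for some system (6), with probability at least $1-\delta$, none of the $M$ runs of (3) gives an adequate denominator within $k$ steps.*

*Proof.* See Appendix D.

Since $d$ is arbitrary, polynomial $M$ and $N$ force $k\ge n^{1-o(1)}$.

## 7 Relations to Other Methods

### 7.1 Subspace Identification

The contraction factor in (4) is, up to a polynomial factor, the ratio $\hat\sigma_{n+1}/\hat\sigma_n$ familiar from subspace iteration. The re-weighting steps thus do the work that SIMs assign to the SVD. A method that omits the SVD must pay in steps or in samples, according to Theorem 5.1.

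### 7.2 Prediction Error Method

Theorem 5.2 gives the first-order accuracy of PEM without a local search or a system-dependent initial guess. It is compatible with the asymptotic theory of [1, 2]. For a fixed system, two steps suffice as $N\to\infty$, but this regime may begin only at an exponentially large $N$.

### 7.3 Other Re-Weighted Least-Squares Methods

Section 4 permits any row-valued $\hat g$. It therefore covers multivariable models with a common denominator, by listing all entries in one row. In this form, (3) is the Sanathanan–Koerner or vector fitting iteration with uniform weight on the whole unit circle.

## 8 Conclusion

Null space fitting with $k$ steps has sample complexity $\chi^{2/k}$, up to polynomial factors. A fixed number of steps cannot match SVD-based realization on all well-conditioned systems. A number of steps of order $n/\log N$ can, and it also gives the accuracy of PEM.

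Three limitations remain. The upper bounds concern the iteration (3); when every step uses the weighting $R$, we have proved only the lower bound. Multi-output models parameterized by Kronecker indices are not covered. Finally, the results assume exact arithmetic, and the polynomial $P$ has not been optimized.

## Appendix A. Deterministic Results

### A.1 Auxiliary Results

Let $L$ be the left shift on coefficient sequences. Every Hankel operator satisfies $H(zf)=LHf$. Hence, for $w\in H^\infty$,
$$H(wf)=w(L)Hf,\qquad\|w(L)\|\le\|w\|_\infty. \tag{A.1}$$
Also, $H_{b/a}$ vanishes on $a^\sharp H^2$, and $|a^\sharp|=|a|$ on the unit circle.

**Lemma 1.** *The two expressions in (2) agree. For stable denominators $\alpha$ and $\alpha'$,*
$$V(a;\alpha')\le\|\alpha/\alpha'\|_\infty V(a;\alpha). \tag{A.2}$$

*Proof.* The sequence $H_{\hat g}f$ is the part of $z^{-1}\hat g(z)f(1/z)$ with nonnegative powers. For $f=a^\sharp/\alpha$, this function is $a\hat g/(z\alpha^\sharp)$. The $n$ zeros of $\alpha^\sharp$ lie in the open disc. Therefore the part with negative powers equals $b/(z\alpha^\sharp)$ for some numerator $b$, and every function of that form has only negative powers. This proves (2). Inequality (A.2) follows from (A.1) with $w=\alpha/\alpha'$. ∎

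**Lemma 2.** *Let $\operatorname{rank}H_{\hat g}>n$ and let $\alpha$ be stable. Then $V(\cdot\,;\alpha)$ has a unique minimizer $a^+$ among denominators. This minimizer is stable, and*
$$V(a^+;\alpha)\,\|a/a^+\|\le V(a;\alpha)\qquad\text{for every }a\in\Pi_n. \tag{A.3}$$

*Proof.* Put $Q(p)=\|H_{\hat g}(p/\alpha)\|^2$ on $\Pi_n$. If $Q(p)=0$ with $p\ne0$, then by (A.1) $H_{\hat g}$ vanishes on all polynomial multiples of $p$, so its rank is at most $n$. Thus $Q$ is positive definite.

The minimizer is therefore unique. The polynomial $\pi=(a^+)^\sharp$ is monic of degree $n$ and $Q$-orthogonal to $\Pi_{n-1}$. Write $v^2=Q(\pi)>0$. Perform the long division
$$a^\sharp=c_0\pi+r_0,\qquad zr_j=c_{j+1}\pi+r_{j+1},\qquad r_j\in\Pi_{n-1}.$$
Orthogonality and (A.1) give
$$Q(a^\sharp)=c_0^2v^2+Q(r_0),\qquad Q(r_j)\ge Q(zr_j)=c_{j+1}^2v^2+Q(r_{j+1}).$$
Consequently $Q(a^\sharp)\ge v^2\sum_jc_j^2$. The $c_j$ are the Taylor coefficients of $a/a^+$, which proves (A.3). Taking $a=1$ shows that $1/a^+\in H^2$, so $a^+$ is stable. ∎

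Let $\Theta=a_\circ^\sharp/a_\circ$ and $K=\Pi_{n-1}/a_\circ=H^2\ominus\Theta H^2$. Under Assumption 2.1, $\ker H_g=\Theta H^2$. Thus $K$ is the range of $H_g^*$, and $\|H_gf\|\ge\sigma_n\|f\|$ on $K$.

**Lemma 3.**

*(a) If $p\in\Pi_n$ and $p(0)=0$, then $\|H_g(p^\sharp/a_\circ)\|\ge\sigma_n\|p/a_\circ\|$. In particular, every denominator $a$ satisfies*
$$\|H_g(a^\sharp/a_\circ)\|\ge\sigma_n\|a/a_\circ-1\| .$$

*(b) Put $\tau_\ell=\|L^\ell H_g\|/\sigma_n$. Then $\|L^\ell f\|\le\tau_\ell\|f\|$ for $f\in K$. If $\tau_\ell\le1/2$, then $\beta(a_\circ)^2\le1+4\ell$.*

*(c) An adequate denominator $a$ is stable, with $\|a/a_\circ\|\le3/2$ and $\|a_\circ/a\|\le2$.*

*Proof.* (a) We have $p^\sharp/a_\circ\in K$. For the second claim, take $p=a-a_\circ$ and use $H_g\Theta=0$.

(b) Write $f=H_g^*x$ with $\|x\|\le\|f\|/\sigma_n$. By (A.1), $L^\ell H_g^*$ is the adjoint of $L^\ell H_g$, which gives the first claim. Since $K$ is invariant under $L$, splitting $f$ into blocks of length $\ell$ gives
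$$\|f\|_\infty\le\sqrt\ell\sum_{j\ge0}2^{-j}\|f\|=2\sqrt\ell\,\|f\| .$$
Every element of $\Pi_n/a_\circ$ has the form $c+zf$ with $f\in K$. Now apply the Cauchy–Schwarz inequality.

(c) The $n$th singular value of $H_{b/a}$ is at least $2\sigma_n/3$. Hence there is no cancellation in $b/a$, and $a$ is stable. Since $H_{b/a}(a^\sharp/a_\circ)=0$, part (a) gives $\|a/a_\circ-1\|\le\|a/a_\circ\|/3$. Exchanging the two systems gives $\|a_\circ/a-1\|\le\|a_\circ/a\|/2$. ∎

### A.2 Proof of Theorem 4.1

The iterates are well defined and stable by Lemma 2. Put
$$\varepsilon=\|H_{\hat g}-H_g\|,\quad G_k=a_k/a_\circ,\quad v=V(a_{k+1};a_k).$$

*Two inequalities.* Apply (A.3) with $a=a_\circ$. Since $H_g(a_\circ^\sharp/a_k)=0$,
$$v\,\|1/G_{k+1}\|\le V(a_\circ;a_k)\le\varepsilon\|1/G_k\|. \tag{A.4}$$
Next, Lemma 3(a) and (A.2) give
$$\sigma_n\|G_{k+1}-1\|\le V(a_{k+1};a_\circ)+\varepsilon\|G_{k+1}\|\le\beta\|G_k\|\,v+\varepsilon\|G_{k+1}\|. \tag{A.5}$$
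The unknown residual $v$ enters these inequalities in opposite ways, so it can be eliminated. Put $D_k=\|G_k-1\|\,\|1/G_k\|$. Multiplying (A.5) by $\|1/G_{k+1}\|/\sigma_n$ and using (A.4), we obtain
$$D_{k+1}\le\beta\mu\,\chi(G_k)+\mu\,\chi(G_{k+1}). \tag{A.6}$$

*The bound (4).* From $1/G_k=1-(G_k-1)/G_k$ we get $\|1/G_k\|\le1+\beta D_k$. Hence
$$\chi(G_k)\le\|1/G_k\|+D_k\le1+2\beta D_k .$$
Since $2\beta\mu\le1/20$, inequality (A.6) yields
$$\beta D_{k+1}\le2.11\,\beta^2\mu\,(\beta D_k+1)\le\eta\,\beta D_k+\eta(1-\eta).$$
By induction, $\beta D_k\le\beta\eta^kD_0+\eta$. Because $G_k(0)=1$, we have $\|1/G_k\|\ge1$ and $D_0\le\chi(G_0)$. Therefore $\|G_k-1\|_\infty\le\beta D_k$, and (4) follows.

*Convergence.* Let $\mathcal B$ be the set of functions $\phi=a/a_\circ-1$, with $a$ a denominator, such that $\|\phi\|_\infty\le1/4$. All these denominators are stable. Every orbit enters $\mathcal B$, by (4) and $\eta\le3/40$. If $G_k-1\in\mathcal B$, then $\chi(G_k)\le5/3$, and (A.6) gives $\beta D_{k+1}\le\eta$. So $\mathcal B$ is invariant.

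For $\phi=p/a_\circ$ with $p(0)=0$, put $X\phi=H_{\hat g}(p^\sharp/a_\circ)$. Also put $r=H_{\hat g}\Theta$. Then
$$\|X\phi\|\ge(\sigma_n-\varepsilon)\|\phi\|,\qquad\|r\|\le\varepsilon .$$
By (A.1), one step maps $\phi\in\mathcal B$ to the minimizer $\phi^+$ of $\|M(X\phi^++r)\|$, where $M=(1+\phi)^{-1}(L)$. Here $\|M\|\le4/3$ and $\|M^{-1}\|\le5/4$.

Take a second point $\psi\in\mathcal B$, with operator $M'$ and image $\psi^+$. Put $\Omega=M^*M$ and $\Omega'=M'^*M'$. Then
$$\Omega\succeq\tfrac{16}{25}I,\qquad\|\Omega-\Omega'\|\le\tfrac{128}{27}\beta\|\phi-\psi\|,\qquad\|X\psi^++r\|\le\tfrac53\varepsilon .$$
Subtracting the two normal equations gives
$$X^*\Omega X(\phi^+-\psi^+)=-X^*(\Omega-\Omega')(X\psi^++r).$$
Taking the inner product with $\phi^+-\psi^+$, we find
$$\|\phi^+-\psi^+\|\le\frac{12.4\,\beta\mu}{1-\mu}\|\phi-\psi\|\le\tfrac13\|\phi-\psi\|.$$
The contraction principle on the closed set $\mathcal B$ completes the proof. ∎

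### A.3 Proof of Corollary 1

By the theorem on optimal Hankel-norm approximation [15], there is a stable real $g$ of degree at most $n$ with $\|H_{\hat g}-H_g\|=\hat\sigma_{n+1}$. Its $n$th Hankel singular value is at least $\hat\sigma_n-\hat\sigma_{n+1}$, so $\mu\le1/(250h-1)$. Since $L^hH_{\hat g}=0$, we have $\tau_h\le\mu$. Lemma 3(b) gives $\beta^2\le5h$, and Theorem 4.1 applies. ∎

### A.4 Proof of Theorem 4.2

(a) The hypothesis implies $\operatorname{rank}H_{\hat g}>n$. With $v=V(a_{k+1};a_k)$, inequalities (A.3) and (A.2) give
$$v\,\|a_0/a_{k+1}\|\le V(a_0;a_k)\le\|H_{\hat g}\|\,\|a_0/a_k\|,$$
$$s\,\|a_{k+1}/a_0\|\le V(a_{k+1};a_0)\le\beta(a_0)\,\|a_k/a_0\|\,v .$$
Multiply the two, cancel $v>0$, and iterate from $\chi(1)=1$.

(b) Let $\epsilon$ be the optimal residual in (1). Comparison with the candidate $(a,b)=(\alpha,0)$ gives $\|\epsilon\|\le\sqrt{\operatorname{cond}W}\,\|\hat g\|$. The coefficients $n+1,\dots,2n+1$ of $\alpha\epsilon$ and $a\hat g$ agree. In the first entry, they form the product of the Hankel matrix in the statement with the coefficient vector of $a^\sharp$. Thus
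$$s\|a\|\le\|\alpha\|_\infty\|\epsilon\|\le\sqrt{n+1}\,\|\alpha\|\,\|\epsilon\| .\qquad∎$$

## Appendix B. Statistical Auxiliary Results

We write $X\lesssim Y$ if $X\le P'Y$, where $P'$ has the form (5) with some universal constant. Only finitely many such bounds occur. The constant in $P$ is chosen last, large enough for $N\ge P$ to absorb them.

### B.1 Deterministic Bounds

The spectral density of $e_t=y_t-g(z)\zeta_t$ equals $1$, so $\|g\|_\infty\le1+\sqrt\gamma$. Assumption 2.3 gives $\tau_{h/2}\le1/(N\sigma_n)$, hence $\beta(a_\circ)\lesssim1$ by Lemma 3(b). It also gives $\beta(a_0)\le2\sqrt h$.

Write $J\in\mathcal T$ as $J=\psi-\phi g$, where $\psi=b/a_\circ$ and $\phi=p/a_\circ$. Lemma 1, applied to $g$, and Lemma 3(a) give $\|J\|\ge\sigma_n\|\phi\|$. Thus $\phi$ and $\psi$ are linear functions of $J$, and
$$\|\phi\|_\infty+\|\psi\|\lesssim\|J\|,\qquad\|J-[J]_h\|\lesssim\|J\|/N. \tag{B.1}$$
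For the second bound, split $\phi$, $\psi$ and $g$ at degree $h/2$, and apply Lemma 3(b) and Assumption 2.3.

### B.2 The Smallest Singular Value

Choose an orthonormal basis $f_0,\dots,f_n$ of $\Pi_n/a_0$. For a scalar polynomial $x=\sum_{j=1}^hx_jz^j$, define the symmetric matrix
$$\mathcal M(x)=\big[\langle H_xf_i,f_l\rangle\big]_{i,l=0}^n .$$
Note that $\|\mathcal M(x)\|\le\sqrt h\,\|x\|$. The next lemma is an estimate of Wegner type [17].

**Lemma 4.** *If $x$ is Gaussian, with arbitrary mean and covariance at least $\gamma^{-1}I$, then*
$$\Pr\{\sigma_{\min}(\mathcal M(x))\le\tau\}\le3h(n+1)^2\sqrt\gamma\,\tau .$$

*Proof.* The ordered eigenvalues of $\mathcal M(x)$ are Lipschitz, hence differentiable almost everywhere. At such a point, let $\lambda$ be one of them, with unit eigenvector $f\in\Pi_n/a_0$. Then
$$\partial\lambda/\partial x_j=\langle H_{z^j}f,f\rangle=(f^2)_{j-1}.$$
This also holds for a multiple eigenvalue. Indeed, equality of left and right derivatives forces the compression of the perturbation to the eigenspace to be scalar.

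Write $f=f'+f''$, where $f'$ contains the terms of degree below $h/2$. Assumption 2.3 gives $\|f''\|_\infty\le1/4$, and $(f')^2$ has degree below $h$. Hence
$$\sum_{j=1}^h|\partial\lambda/\partial x_j|\ge\|(f')^2\|-\|2f'f''+(f'')^2\|\ge\tfrac{15}{16}-\tfrac9{16}=\tfrac38 .$$

Fix all coordinates except $x_j$. For all but finitely many $t$, $\det(\mathcal M(x)-tI)$ is a nonzero polynomial in $x_j$ of degree at most $n+1$. So $\lambda$ takes almost every value at most $n+1$ times, and
$$\int\mathbf 1_{\{|\lambda|\le\tau\}}\,|\partial\lambda/\partial x_j|\,dx_j\le2\tau(n+1).$$
The conditional density of $x_j$ is at most $\sqrt{\gamma/(2\pi)}$. Summing over $j$ and over the $n+1$ eigenvalues proves the claim. ∎

### B.3 The HOARX Estimate

Let $\bar R=\mathbb EZ_tZ_t^\top$, so that $\gamma^{-1}I\preceq\bar R\preceq\gamma I$. Let $s=\sigma_{\min}(\mathcal M(\hat g^{(1)}))$, where $\hat g^{(1)}$ is the first entry of $\hat g$. Then $\|H_{\hat g}f\|\ge s\|f\|$ on $\Pi_n/a_0$.

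**Lemma 5.** *With probability at least $1-\delta$, all of the following hold:*

1. *$\|R-\bar R\|\lesssim N^{-1/2}$, and hence $\operatorname{cond}R\le4\gamma^2$.*
2. *$\|H_{\tilde g}\|\le\|\tilde g\|_\infty\lesssim N^{-1/2}$.*
3. *$\big|\langle[\tilde g]_h,[J]_h\rangle_R-\langle\xi_N,J\rangle_\Phi\big|\lesssim\|J\|/N$ for all $J\in\mathcal T$.*
4. *$1/s\lesssim\sqrt N$.*

*Proof.* We have $[\tilde g]_hR=S+S'$, where
$$S=\frac1N\sum_te_tZ_t^\top,\qquad S'=\frac1N\sum_t\big((g-[g]_h)(z)\zeta_t\big)Z_t^\top .$$
The Gaussian fourth-moment formula and Parseval's identity bound the variance of each entry of $R$ by $2\gamma^2/N$. The summands of $S$ are martingale differences, and $\sqrt NS$ has covariance $\bar R$. The Cauchy–Schwarz inequality gives $\mathbb E\|S'\|\le\gamma\sqrt{mh}/N$.

We apply Markov's inequality to each of these quantities, with failure probability $\delta/10$ each time. This gives items 1 and 2, together with
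$$\|S'\|\lesssim1/N,\qquad\|\hat g-[g]_h-S\bar R^{-1}\|\lesssim1/N. \tag{B.2}$$

The difference in item 3 equals
$$S'[J]_h^\top-\frac1N\sum_te_t\,(J-[J]_h)(z)\zeta_t .$$
The second term has second moment at most $\gamma\|J-[J]_h\|^2/N$. Sum this over an orthonormal basis of $\mathcal T$, whose dimension is $n(m+1)$. Then (B.1) and Markov's inequality give item 3.

For item 4 we use a normal approximation [16, Theorem 6.1.1]. Let $F_i=\omega^\top Q_i\omega$, $i=1,\dots,d$, be centered symmetric quadratic forms in a standard Gaussian vector $\omega$, with covariance matrix $\Sigma\succ0$. Then the Wasserstein distance satisfies
$$d_W(F,\mathcal N(0,\Sigma))\le\sqrt d\,\|\Sigma^{-1}\|\,\|\Sigma\|^{1/2}\Big(\sum_{i,j}\operatorname{Var}(2\omega^\top Q_iQ_j\omega)\Big)^{1/2}.$$
Apply this to $F=\sqrt NS$. The sequence $(e_t)_{t\le N}$ has covariance $I$, and each scalar regressor sequence has covariance at most $\gamma I$. Therefore $\|Q_i\|\le\sqrt{\gamma/N}$. Also $2\|Q_j\|_F^2=\operatorname{Var}F_j\le\gamma$. Each variance in the sum is thus at most $8\|Q_iQ_j\|_F^2\le4\gamma^2/N$.

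It follows that $\sqrt NS$ can be coupled with $Y\sim\mathcal N(0,\bar R)$ so that $\mathbb E\|\sqrt NS-Y\|\lesssim N^{-1/2}$. By (B.2) and Markov's inequality,
$$\big\|\sqrt N\hat g-(\sqrt N[g]_h+Y\bar R^{-1})\big\|\lesssim N^{-1/2}.$$
The vector in parentheses is Gaussian with covariance $\bar R^{-1}\succeq\gamma^{-1}I$. Apply Lemma 4 to its first entry, with $\tau=\delta/(30h(n+1)^2\sqrt\gamma)$. Since $\sigma_{\min}(\mathcal M(\cdot))$ is $\sqrt h$-Lipschitz and $N\ge P$, we obtain $\sqrt N\,s\ge\tau/2$. Fewer than ten exceptional events have been used. ∎

## Appendix C. Finite Sample Results

We work on the event of Lemma 5, which does not depend on $k$. On this event, $s>0$ implies $\operatorname{rank}H_{\hat g}>n$. Moreover $\|H_{\hat g}\|\le\|\hat g\|_\infty\lesssim1$, and Theorem 4.1 applies with $\eta\lesssim N^{-1/2}$.

### C.1 Proof of Theorem 5.1

(a) Suppose that $a_k$ is adequate. Lemma 3(c) gives
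$$\|a_\circ/a_0\|\le\|a_\circ/a_k\|\,\|a_k/a_0\|_\infty\le2\beta(a_0)\|a_k/a_0\|,$$
$$\|a_0/a_\circ\|\le\|a_0/a_k\|\,\|a_k/a_\circ\|_\infty\le\tfrac32\beta(a_\circ)\|a_0/a_k\| .$$
By Theorem 4.2(a) and item 4 of Lemma 5,
$$\chi\le3\beta(a_0)\beta(a_\circ)\big(\beta(a_0)\|H_{\hat g}\|/s\big)^k<(PN)^{k/2}.$$
Thus $N>\chi^{2/k}/P$.

(b) Write $\eta\le P'/\sqrt N$. If $N\ge P\chi^{2/k}$, then $\eta^k\chi\le(P'/\sqrt P)^k\le P'/\sqrt P$. For $P$ large enough, (4) gives
$$\|a_k/a_\circ-1\|_\infty\le\frac{\sigma_n}{4\|g\|_\infty}\le\frac14,\qquad\|a_{k+1}/a_\circ-1\|_\infty\le2\eta. \tag{C.1}$$
The first bound implies $\|b_\circ/a_k-g\|_\infty\le\sigma_n/3$, so $a_k$ is adequate. ∎

### C.2 Proof of Theorem 5.2

Put $G=a_{k+1}/a_\circ$. By (C.1), $\|1/G-1\|_\infty\lesssim N^{-1/2}$. Parameterize the unknowns in (1) by
$$a/a_\circ=1+\phi,\qquad b/a_\circ=g+\psi,\qquad J=\psi-\phi g\in\mathcal T .$$
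Direct substitution gives
$$\frac{a\hat g-b}{a_{k+1}}=\frac{\tilde g-(J-\phi\tilde g)}{G},\qquad\frac ba-g=\frac J{1+\phi}. \tag{C.2}$$
Step 3 therefore minimizes $\|r-XJ\|_R$ over $J\in\mathcal T$, where
$$r=[\tilde g/G]_h,\qquad XJ=[(J-\phi\tilde g)/G]_h .$$

By (B.1) and Lemma 5,
$$\|XJ-[J]_h\|\lesssim N^{-1/2}\|J\|,\qquad\|r\|\lesssim N^{-1/2},\qquad\|r-[\tilde g]_h\|\lesssim1/N .$$
Using also items 1 and 3 of Lemma 5, we obtain, for all $J,J'\in\mathcal T$,
$$\big|\langle XJ,XJ'\rangle_R-\langle J,J'\rangle_\Phi\big|\lesssim N^{-1/2}\|J\|\,\|J'\|,$$
$$\big|\langle r,XJ'\rangle_R-\langle\xi_N,J'\rangle_\Phi\big|\lesssim\|J'\|/N .$$

Since $\langle J,J\rangle_\Phi\ge\|J\|^2/\gamma$, the first estimate shows that the minimizer $J$ is unique and that $\|J\|\lesssim\|r\|\lesssim N^{-1/2}$. Testing the normal equations against $J'=J-\xi_N$ then gives $\|J-\xi_N\|\lesssim1/N$.

Finally, $\|\phi\|_\infty\lesssim N^{-1/2}$ by (B.1). Hence $a$ is stable and $\|J/(1+\phi)-J\|\lesssim1/N$. The claim follows from (C.2). ∎

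### C.3 Proof of Theorem 5.3

Use Lemma 5 with $a_0=1$. Then $s$ is the singular value in Theorem 4.2(b). Each step therefore multiplies the norm of the denominator by at most $P'\sqrt N$. If the final denominator $a$ is adequate, Lemma 3(c) gives
$$\|a_\circ\|\le\|a_\circ/a\|\,\|a\|_\infty\le2\sqrt{n+1}\,(P'\sqrt N)^k<(PN)^{k/2}.$$
Thus $N>\|a_\circ\|^{2/k}/P$. ∎

## Appendix D. Proof of Corollary 3

Consider the systems (6) with
$$a_\circ=\prod_{j=1}^d\big(1-(z/2)^j\big)^{\nu_j},\qquad\nu_j\in\mathbb Z,\quad0\le\nu_j\le n/d^2 .$$
These polynomials have degree at most $n$, and there are at least $(n/d^2)^d$ of them. Put $\ell=\frac k2\log(PN)\ge1$. Say that a start $a_0$ *serves* $a_\circ$ if $\|a_\circ/a_0\|\le e^\ell$.

Suppose it does. The function $\log|a_\circ/a_0|$ has mean zero on the circle. By Jensen's inequality, its mean absolute value is at most $\log(1+e^{2\ell})\le2\ell+1$. Hence every Taylor coefficient of $\log(a_\circ/a_0)$ has modulus at most $4\ell+2$.

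The coefficient of $z^j$ in $\log a_\circ$ equals $-2^{-j}\nu_j$ plus a function of $\nu_1,\dots,\nu_{j-1}$. One start therefore serves at most
$$\prod_{j=1}^d\big(2^{j+1}(4\ell+2)+1\big)\le C_d\,\ell^d$$
of the polynomials, where $C_d$ depends only on $d$.

For small enough $c_d$, the hypothesis gives $MC_d\ell^d<(n/d^2)^d$. Some $a_\circ$ is then served by no start. For this system, every start satisfies
$$\chi(a_\circ/a_0)\ge\|a_\circ/a_0\|>(PN)^{k/2}.$$
Theorem 5.1(a) and a union bound over the $M$ starts complete the proof. ∎
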